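# ONE SEQUENCE OF STEP SIZES MAKES NEWTON ITERATION GENERALLY CONVERGENT FOR ALL COMPLEX POLYNOMIALS IN ONE VARIABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wasilkowski showed that nonstationary iteration can converge globally where stationary iteration cannot. His iteration uses ever more derivatives and solves a polynomial equation exactly at each step. We show that, for polynomials and almost all starting points, dependence on the step number is enough.

There is a computable sequence of complex numbers $h_n$, equal to 1 outside a set of density zero, with the following property. For every nonconstant polynomial $F$ in one variable, the iteration $x_{n+1}=x_n-h_nF(x_n)/F'(x_n)$ converges to a zero from an open set of full measure. The R-order is at least two if the zero is simple. By a theorem of McMullen, no stationary rational iteration does this, even for quartics.

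For entire operators on $\mathbb C^N$ with a simple zero and a prescribed growth bound, we construct a rational iteration without memory which uses only $F$ and $F'$ and converges almost everywhere with R-order at least two. Its steps have unbounded degree. Without a growth bound no such iteration exists for $N=1$, if every step uses information about $F$.

## 1. INTRODUCTION

Our subject is the equation $F(x)=0$, where $F$ is a complex polynomial or an entire operator on $\mathbb C^N$. For analytic functions with simple zeros, Wasilkowski [80] ruled out globally convergent stationary iterations using linear information, and Wasilkowski [79] constructed a nonstationary one. That construction draws on three resources. The rule changes from step to step, the number of derivatives grows without bound, and each step needs an exact zero of a polynomial. When $F$ is a polynomial, the last resource presupposes a solution of the problem. This leads us to ask:

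> Can dependence on the step number, with nothing else added, overcome the limitations of stationary iteration?

We therefore admit only rational iterations without memory. They make no comparisons and no random choices, and they do not use complex conjugation. For such iterations Smale [85] asked for *general convergence*, which allows a small set of exceptional starting points. McMullen [87] proved that, in each degree $d\ge4$, no stationary iteration of this kind converges to a zero for an open dense set of pairs (polynomial, starting point).

We show that the answer is yes, and that Newton iteration itself suffices. It is enough to change the step size at a set of times of density zero. The times and the step sizes are fixed in advance, and they serve every polynomial of every degree. The order of convergence is not reduced.

The main theorem says more. Restrict the step sizes to a compact set $\Lambda$ in the disc $|h-1|<1$ which contains 1 and is the closure of its interior. Then one fixed sequence in $\Lambda$ is generally convergent for every polynomial for which *any* rule for choosing steps in $\Lambda$ is. This includes rules that know the polynomial and the starting point. The theorem also applies to iterations of higher order, such as Halley's.

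The closest earlier result is due to Sumi [21], and we use it. He proved that independent random step sizes, uniform in $|h-1|\le r$ with $1/2<r<1$, almost surely lead to a zero from every noncritical starting point. The convergence is linear, and the exceptional set of sequences depends on the polynomial. Fubini's theorem then gives a sequence which works for almost every polynomial, but it gives neither all polynomials nor superlinear convergence.

Small constant steps were studied by Saupe [88] and by Flexor and Sentenac [89]. There the step must be adapted to the polynomial. Each constant step in $|h-1|<1$ fails for some cubic; see von Haeseler and Kriete [93] and Pal [26]. Shub and Smale [86] obtained general convergence by allowing conjugation. Hubbard, Schleicher and Sutherland [01] use many starting points, chosen according to the degree. The Weierstrass and Ehrlich–Aberth iterations are not generally convergent; see Reinke, Schleicher and Stoll [20] and Grabbel, Srkalovic and Schleicher [26].

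Our results concern convergence and its asymptotic order. We give no bound on the time needed to come near a zero. They also allow a null set of starting points, which the global convergence of Wasilkowski [79] does not.

Section 2 contains the definitions. Section 3 states the main theorem and its consequences for Newton iteration. Section 4 treats entire operators. The two convergence theorems are proved in the Appendix.

## 2. INFORMATION AND ITERATIONS

A *rational iteration without memory* is a sequence of complex rational functions $\varphi_n$, independent of $F$, applied by the formula

$$x_{n+1}=\varphi_n\big(x_n,F(x_n),F'(x_n),\dots,F^{(q_n)}(x_n)\big),\qquad n\ge0. \tag{2.1}$$

It is *stationary* if $\varphi_n$ does not depend on $n$. Only $x_n$ is carried from one step to the next. This is narrower than the notion of Wasilkowski [79], in which information may accumulate. For a polynomial $F$ we regard each step as a rational map of the Riemann sphere $\hat{\mathbb C}$.

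**Example 2.1**

Let $V=F/F'$. The *relaxed Newton step* with step size $h$ is

$$R_h(z)=z-hV(z).$$

Newton iteration is $R_1$. The iteration $x_{n+1}=R_{h_n}(x_n)$ uses the same information and one more multiplication. ∎

**Definition 2.1**

An iteration is *generally convergent for $F$* if, for Lebesgue almost every $x_0$, the sequence $\{x_n\}$ is defined and tends to a zero of $F$. A sequence tends to $\alpha$ with *order at least $p$* if, for each $t\in(1,p)$, we have $\|x_n-\alpha\|\le\exp(-t^n)$ for all large $n$. ∎

This is the R-order of Ortega and Rheinboldt [70]. A set of integers has *density zero* if it has $o(n)$ elements below $n$. Steps taken at such a set of times need not affect the order.

**Lemma 2.1**

Let $p>1$, $C\ge1$ and $e_n=\|x_n-\alpha\|\to0$. Suppose that $e_{n+1}\le Ce_n$ for all large $n$, and that

$$e_{n+1}\le C\max(e_n,2^{-p^n})^p$$

outside a set of density zero. Then the order is at least $p$.

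**Proof**

Put $\ell_n=-\log\max(e_n,2^{-p^n})$, so that $\ell_n\to\infty$. Then $\ell_{n+1}\ge\ell_n-\log C$ for large $n$, and $\ell_{n+1}\ge p\ell_n-\log C$ outside a set of density zero. Multiplying the ratios $\ell_{n+1}/\ell_n$ gives $\liminf\ell_n^{1/n}\ge p$. ∎

## 3. A GENERALLY CONVERGENT ITERATION FOR POLYNOMIALS

Let $\mathcal P$ be the class of polynomials in one variable with at least two distinct zeros. Multiple zeros are allowed.

A *basic iteration of order $p\ge2$* is a stationary rational iteration $T$ such that, for each $F\in\mathcal P$, its denominator does not vanish identically and the resulting map $T_F$ has the following properties.

* Every zero of $F$ is an attracting fixed point of $T_F$, and $T_F(z)-\alpha=O((z-\alpha)^p)$ at each simple zero $\alpha$.
* $T_F(z)=\lambda z+O(1)$ as $z\to\infty$, where $0<|\lambda|<1$.

Newton iteration is basic with $p=2$. More generally, König's iteration

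$$T_F(z)=z+(p-1)\,(1/F)^{(p-2)}(z)\big/(1/F)^{(p-1)}(z)$$

is basic of order $p$; see Buff and Henriksen [03]. Its multiplier at a zero of multiplicity $m$ is $(m-1)/(m+p-2)$, and $\lambda=(d-1)/(d+p-2)$ in degree $d$. The case $p=3$ is Halley's iteration.

A *step set* is a nonempty compact set $\Lambda\subset\{h:|h-1|<1\}$ which is the closure of its interior. We write $\Lambda_0=\Lambda\cap\mathbb Q(i)$.

**Definition 3.1**

A polynomial $F$ is *$\Lambda$-solvable* if, for every $x_0$ in a dense subset of $\mathbb C$, there are $h_0,h_1,\ldots\in\Lambda$ such that $x_{n+1}=R_{h_n}(x_n)$ tends to a zero of $F$. ∎

Here the step sizes may depend on $F$ and $x_0$ in any way. Our main theorem removes this dependence.

**Theorem 3.1**

Let $T$ be a basic iteration of order $p$ and let $\Lambda$ be a step set. There is an iteration $\{\varphi_n\}$, depending only on $T$ and $\Lambda$, with the following properties.

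(i) $\varphi_n=T$ outside a set of density zero. Each remaining $\varphi_n$ is $R_h$ for some $h\in\Lambda_0$.

(ii) For every $\Lambda$-solvable $F\in\mathcal P$, the starting points from which $\{x_n\}$ tends to a zero form an open set of full measure.

(iii) Whenever that zero is simple, the order is at least $p$.

The proof is in the Appendix. It has two parts. For a single $F$, we show that a long random sequence of steps, repeated periodically, is likely to send all its critical points to zeros of $F$ or to infinity. We then merge countably many such periodic iterations into one, by a category argument in the space of polynomials.

**Corollary 3.1**

Let $\Lambda$ be a step set containing 1. There is a sequence $h_n\in\Lambda_0$, equal to 1 outside a set of density zero, such that $x_{n+1}=R_{h_n}(x_n)$ is generally convergent for a nonconstant polynomial $F$ if and only if $F$ is $\Lambda$-solvable.

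**Proof**

For $F\in\mathcal P$, sufficiency is Theorem 3.1 with $T=R_1$. If $F=a(z-\alpha)^d$, then $R_h(z)-\alpha=(1-h/d)(z-\alpha)$ and $\max_\Lambda|1-h/d|<1$, so every sequence converges. Necessity holds because a set of full measure is dense. ∎

**Corollary 3.2**

Let $1/2<r<1$. There is a computable sequence $h_n\in\mathbb Q(i)$, with $|h_n-1|\le r$ and $h_n=1$ outside a set of density zero, such that for every nonconstant polynomial $F$ the iteration

$$x_{n+1}=x_n-h_n\frac{F(x_n)}{F'(x_n)}$$

tends to a zero of $F$ from an open set of full measure. At simple zeros the order is at least two.

**Proof**

Decreasing $r$, we may assume it is rational. Let $\Lambda=\{|h-1|\le r\}$. Sumi [21, Theorem 1.4(III) of the arXiv version] proved the following. If $\deg F\ge2$, $F'(x_0)\ne0$, and the step sizes are independent and uniform on $\Lambda$, then the relaxed Newton sequence almost surely tends to a zero of $F$.

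Hence every $F\in\mathcal P$ is $\Lambda$-solvable, and Theorem 3.1 applies. Polynomials with one distinct zero were treated above; a linear one is solved by the first step with $h_n=1$. Computability is shown in the Appendix. ∎

**Remark 3.1**

Exceptional starting points must occur for $F\in\mathcal P$. Indeed, the sets of points attracted to the different zeros are open, disjoint and nonempty, so they cannot cover $\mathbb C$. We do not know whether the step sizes in Corollary 3.2 can be taken real. ∎

## 4. ITERATIONS FOR ENTIRE OPERATORS

Now let $F:\mathbb C^N\to\mathbb C^N$ be entire, and put $V(x)=F'(x)^{-1}F(x)$. A zero $\alpha$ is simple if $F'(\alpha)$ is invertible. We use the maximum norm and the operator norms it induces.

A fixed sequence of step sizes is no longer enough. The only zero of

$$F(x,y)=\big(x^2-1,\ (x+1)y-1\big)$$

is the simple zero $(1,1/2)$. Under any such sequence, $x_n$ is an odd function of $x_0$ alone. It therefore cannot tend to 1 almost everywhere. We shall add occasional steps of another kind, which are rational approximations to the familiar device of restarting an unsuccessful iteration.

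Let $\omega:[0,\infty)\to[1,\infty)$ be nondecreasing. Let $\mathfrak F(\omega)$ be the class of entire operators on $\mathbb C^N$ which have at least one simple zero and satisfy $\sup_x\|F(x)\|/\omega(\|x\|)<\infty$. For $\omega(t)=\exp(\exp t)$ it contains all operators of finite order with a simple zero, and so all polynomial systems with a simple zero.

**Theorem 4.1**

For every $N$ and $\omega$ there is a rational iteration without memory, using only $F(x_n)$ and $F'(x_n)$, with the following property. For every $F\in\mathfrak F(\omega)$ and almost every $x_0$, the sequence $\{x_n\}$ tends to a simple zero of $F$ with order at least two.

The proof is in the Appendix. Unlike those of Theorem 3.1, these iteration functions have unbounded degree, along a set of times of density zero.

The bound $\omega$ is arbitrary, but it cannot be omitted.

**Theorem 4.2**

Let $N=1$. Consider an iteration (2.1) in which each $\varphi_n(x,y_0,\dots,y_{q_n})$ depends on at least one $y_i$. There are an entire function $F(x)=xe^{g(x)}$ and a disc of starting points from which $x_n\to\infty$.

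**Proof**

We may assume $\partial\varphi_n/\partial y_{q_n}\not\equiv0$. Let $W_n$ be the Zariski open set on which $\varphi_n$ is regular, $y_0\ne0$ and $\partial\varphi_n/\partial y_{q_n}\ne0$. The map $(x,y)\mapsto(x,\varphi_n(x,y))$ is a submersion on $W_n$. Its image is constructible and has interior, so it contains the complement of an algebraic curve in $\mathbb C^2$.

Choose points $z_n$ independently and uniformly in the discs $|z-3(n+1)|<1/4$. Almost surely, each pair $(z_n,z_{n+1})$ lies in the corresponding image. Fix such a choice. The implicit function theorem and the existence theorem for analytic differential equations give holomorphic functions $f_n$ near $z_n$ with

$$\varphi_n\big(x,f_n(x),\dots,f_n^{(q_n)}(x)\big)\equiv z_{n+1}.$$

Take a closed disc $\Delta_n$ about $z_n$, of radius at most $1/2$, so small that $f_n$ is defined and these arguments lie in $W_n$ near the doubled disc $2\Delta_n$. There we can write $f_n=xe^{g_n}$.

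The circles $|x|=3n+9/2$ separate the doubled discs. Given any $\epsilon_n>0$, successive applications of Runge's theorem therefore give an entire $g$ with $|g-g_n|<\epsilon_n$ on $2\Delta_n$ for all $n$. By Cauchy's estimates, if the $\epsilon_n$ are small enough, step $n$ for $F=xe^g$ maps $\Delta_n$ into $\Delta_{n+1}$. Every $x_0\in\Delta_0$ then gives $x_n\to\infty$. ∎

## APPENDIX

We first prove Theorem 3.1. Fix $T$ and $\Lambda$.

A *letter* is $T$ or one of the $R_h$, $h\in\Lambda$. A *word* $w=g_1\cdots g_n$ acts for the polynomial $F$ as the map $w_F=g_n\circ\dots\circ g_1$. It is *over $\Lambda_0$* if all its step sizes lie in $\Lambda_0$. There are countably many such words. A word is *$\epsilon$-sparse* if, for every $j$, at most $\epsilon j$ of its first $j$ letters are of the form $R_h$. Concatenations of $\epsilon$-sparse words are $\epsilon$-sparse.

Write $F=a\prod_{j=1}^s(z-\alpha_j)^{m_j}$ with $s\ge2$ distinct zeros and degree $d$. Then $1/V=\sum_j m_j/(z-\alpha_j)$. Thus $V$ vanishes exactly at the $\alpha_j$, has $s-1$ finite poles counted with multiplicity, and satisfies

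$$V'(\alpha_j)=1/m_j,\qquad V(z)=z/d+O(1)\quad(z\to\infty).$$

For $h\in\Lambda$ and integers $m\ge1$ we have $|1-h/m|\le(m-1+|1-h|)/m<1$. Also $h\ne0,d$. So $R_h$ has degree $s$. For every letter, the zeros of $F$ are attracting fixed points and $\infty$ is a repelling fixed point.

We divide $\mathcal P$ into countably many pieces by fixing $m_1,\dots,m_s$ and $\deg T_F$. We use $(a,\alpha_1,\dots,\alpha_s)$ as coordinates, and give $\mathcal P$ the topology of the disjoint union of the pieces.

For fixed multiplicities, $T_F=A_F/B_F$, where the polynomials $A_F$ and $B_F\ne0$ depend continuously on the coordinates. Suppose $F_i\to F$ and $\deg T_{F_i}=e$. A limit $(A,B)$ of normalized reduced numerators and denominators of $T_{F_i}$ satisfies $AB_F=BA_F$. Hence $\deg T_F\le e$, and in case of equality $T_{F_i}\to T_F$ uniformly on the sphere. It follows that each piece is locally closed, so $\mathcal P$ is metrizable and $\sigma$-compact. It also follows that each letter, and its set of critical values, depends continuously on $F\in\mathcal P$ and on $h$.

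For a compact $\mathcal K\subset\mathcal P$ there are therefore $\rho>0$ and $\theta<1$ such that

$$|g_F(z)-\alpha_j|\le\theta|z-\alpha_j|\quad\text{for }|z-\alpha_j|\le\rho, \tag{A.1}$$

for all $F\in\mathcal K$, all $j$ and all letters $g$. Let $D_F$ be the union of the open discs $|z-\alpha_j|<\rho$. Under any sequence of letters, an orbit tends to a zero if and only if it enters $D_F$.

Extend a nonempty word $g_1\cdots g_n$ periodically. Call it *tame for $F$* if, for each $j$ and each critical value $v$ of $g_j$, the orbit of $v$ under $g_{j+1},g_{j+2},\dots$ either tends to a zero of $F$ or lands on $\infty$. Cyclic shifts of a tame word are tame.

**Lemma A.1**

(i) If $w$ is tame for $F$, then almost every orbit of $w_F$ tends to a zero of $F$.

(ii) For each $w$, the set of $F\in\mathcal P$ for which $w$ is tame is $\sigma$-compact.

**Proof**

Part (i) is a standard consequence of the following facts about a rational map $G$ of degree at least two. Let $J$ be its Julia set, and let $X$ be the closure of the union of the orbits of its critical values.

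* Every Fatou component eventually maps into an attracting basin, a parabolic basin or a rotation domain. Each attracting or parabolic cycle attracts a critical orbit. The boundary of a rotation domain lies in $X$. See Milnor [06].
* If $J\ne\hat{\mathbb C}$, then $\operatorname{dist}(G^n(z),X)\to0$ for almost every $z\in J$. See McMullen [94, Theorem 3.9].

Take $G=w_F$. By the chain rule, every critical orbit tends to a zero or lands on the repelling fixed point $\infty$. Thus $X$ is countable, and the Fatou set is the union of the basins of the zeros. Moreover, $X\cap J$ is a finite set of points which land on $\infty$.

For almost every $z\in J$, the limit set of the orbit of $z$ lies in $X\cap J$. Since $G$ maps this limit set onto itself, it is $\{\infty\}$. An orbit can tend to a repelling fixed point only by landing on it, and only countably many do so. Hence $J$ is a null set.

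For (ii), fix a compact $\mathcal K$ and an integer $i$. Consider the $F\in\mathcal K$ for which all the orbits in the definition of tameness lie in $\overline{D_F}\cup\{\infty\}$ after $i$ steps. This set is closed, by continuity of the letters and their critical values. The union over $i$ is the set of $F\in\mathcal K$ for which $w$ is tame. ∎

In the next two lemmas $F\in\mathcal P$ is fixed and $\Lambda$-solvable, and $D=D_F$. Fix an integer $L\ge0$. A *random block* is

$$G=R_h\circ T^{\xi L},$$

where $h$ is uniform on $\Lambda$ and $\xi\in\{0,1\}$ is an independent fair coin. Let $\Pi$ be the set of $y\in\mathbb C$ for which $R_h(y)=\infty$ or $R_h(T^L(y))=\infty$. This set is finite, independent of $h$, and disjoint from $\overline D$.

Choose $\kappa\ge1$ so that $|G(y)|=O(|y-a|^{1-\kappa})$ near each $a\in\Pi$, uniformly in $h$ and $\xi$. Put

$$U(y)=\log^+|y|+\kappa\sum_{a\in\Pi}\log^+\frac1{|y-a|}.$$

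For independent random blocks $G_1,G_2,\dots$, let $y_0=y$ and $y_n=G_n(y_{n-1})$. Let $\tau_y$ be the first $n$ with $y_n\in D$. We estimate it by Foster's drift method; see Meyn and Tweedie [93].

**Lemma A.2**

There is a constant $C$ such that $\mathbf E\tau_y\le C(1+U(y))$ for all $y\in\mathbb C\setminus\Pi$.

**Proof**

Outside $D$, $|V|$ is bounded below by a positive constant. Hence, for any $z\in\mathbb C$ which is not a pole of $V$,

$$R_h(z)\ \text{lies in }D\text{, or has a density bounded independently of }z. \tag{A.2}$$

So the $y_n$ almost surely stay in $\mathbb C\setminus\Pi$, and

$$\mathbf E\,U(G(y))\le\sup_{h,\xi}\log^+|G(y)|+C_1\qquad(y\notin\Pi).$$

Near $a\in\Pi$ the right side is at most $(\kappa-1)\log(1/|y-a|)+C_2$. This is at most $U(y)-1$ when $y$ is close enough to $a$. For large $y$ we have $G(y)=\lambda y+O(1)$ uniformly, with $|\lambda|$ in a compact subset of $(0,1)$, so $U$ drops by a fixed amount. Thus there are a compact $K\subset\mathbb C\setminus\Pi$ and constants $b,c>0$ with

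$$\mathbf E\,U(G(y))\le U(y)-c+b\,\mathbf 1_K(y)\qquad(y\notin\Pi). \tag{A.3}$$

Let $y\in K\setminus D$. The set $\{R_h(y):h\in\Lambda\}$ has interior, so it meets the dense set of Definition 3.1. Hence finitely many relaxed Newton steps carry $y$ into $D$. The same is true for nearby points and nearby step sizes. Blocks with these step sizes and with $\xi=0$ have positive probability, because $\Lambda$ is the closure of its interior. By compactness there are $l$ and $\delta>0$ such that $\mathbf P(\tau_y\le l)\ge\delta$ for all $y\in K$.

Now let $y\notin\Pi$ and $\tau=\tau_y$. The Markov property gives

$$\delta\sum_{n\ge0}\mathbf P(\tau>n,\ y_n\in K)\le\sum_{n\ge0}\mathbf P(n<\tau\le n+l)\le l.$$

By (A.3),

$$\mathbf E\,U(y_{\min(n+1,\tau)})\le\mathbf E\,U(y_{\min(n,\tau)})-c\,\mathbf P(\tau>n)+b\,\mathbf P(\tau>n,\ y_n\in K).$$

Summing over $n$ and using $U\ge0$, we get $c\,\mathbf E\tau\le U(y)+bl/\delta$. ∎

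Letters added to a word in order to capture its critical points bring new critical points with them. The next lemma shows that a random word, closed into a cycle, deals with all of them at once.

**Lemma A.3**

For every $\epsilon>0$ there is an $\epsilon$-sparse word over $\Lambda_0$ which is tame for $F$. There is also a word over $\Lambda_0$ which is tame for $F$ and does not contain the letter $T$.

**Proof**

Let $Z$ consist of those points $T^i(v)$, with $0\le i<L$ and $v$ a critical value of $T$, which are finite and are not poles of $V$. A finite critical value of $R_h$ comes from a solution $\zeta$ of $hV'(\zeta)=1$. It equals $\psi(\zeta)$, where

$$\psi(\zeta)=\zeta-V(\zeta)/V'(\zeta).$$

The rational function $\psi$ is nonconstant, since it fixes all zeros of $F$. Put

$$Y(h)=\{R_h(z):z\in Z\}\cup\{\psi(\zeta):hV'(\zeta)=1\}.$$

In a block with step size $h$, each critical value of each letter is carried by the rest of the block into $Y(h)\cup\{\infty\}$.

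We claim that

$$\mathbf E\sum_{y\in Y(h)}(1+U(y))<\infty. \tag{A.4}$$

For the points $R_h(z)$, which are bounded, this follows from (A.2). For the others, put $\chi=1/V'$. This rational function is nonconstant, and $\chi(\infty)=d\notin\Lambda$. So $\Gamma=\chi^{-1}(\Lambda)$ is a compact subset of $\mathbb C$. The substitution $h=\chi(\zeta)$ bounds their contribution by

$$\frac1{\operatorname{area}\Lambda}\int_\Gamma\big(1+U(\psi(\zeta))\big)\,|\chi'(\zeta)|^2\,dA(\zeta).$$

The integral is finite, because $\chi'$ is bounded on $\Gamma$ and $U\circ\psi$ has only logarithmic singularities. This proves (A.4).

Let $h$ be independent of $G_1,G_2,\dots$, and put $\sigma=\max_{y\in Y(h)}\tau_y$. By Lemma A.2 and (A.4), $\mathbf E\sigma<\infty$. Therefore $M\,\mathbf P(\sigma\ge M)\to0$ as $M\to\infty$.

Take $M$ independent blocks, with parameters $(h_j,\xi_j)$ indexed modulo $M$. Consider the condition

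$$G_{j+M-1}\circ\dots\circ G_{j+1}\big(Y(h_j)\big)\subset D\quad\text{for all }j. \tag{A.5}$$

For each $j$, the $M-1$ blocks that occur here are independent of each other and of $h_j$. So (A.5) fails with probability at most $M\,\mathbf P(\sigma\ge M)$. For large $M$ there is thus an outcome for which (A.5) holds and at least $M/3$ of the $\xi_j$ equal 1.

Keep these $\xi_j$. The graph of $Y$ is compact in $\Lambda\times\hat{\mathbb C}$, so (A.5) is an open condition on $(h_1,\dots,h_M)\in\Lambda^M$. We may therefore take all $h_j$ in $\Lambda_0$. The word formed by the $M$ blocks is then tame. For $L=0$ it does not contain $T$, which proves the second assertion.

For the first, take $L\ge3/\epsilon$. The word has $M$ letters $R_h$ and length $n\ge LM/3$. We apply the usual cycle lemma argument. Let $S_j$ be the number of letters $R_h$ among the first $j$, minus $\epsilon j$. Then $S_n\le0$. Shift the word cyclically so that it begins just after an index $j^*\in\{0,\dots,n\}$ at which $S_j$ is largest. The new partial sums have the form $S_j-S_{j^*}$ or $S_n-S_{j^*}+S_j$. They are all nonpositive, so the shifted word is $\epsilon$-sparse. ∎

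We now let $F$ vary. Tameness need not persist under perturbation of $F$, because a critical orbit may land on $\infty$. A finite covering argument is therefore not sufficient. We combine concatenation of words, as in the synchronization of finite automata, with a category argument like that of Bary's theorem on countable unions of closed sets of uniqueness.

Fix a compact $\mathcal K\subset\mathcal P$ and a radius $\rho$ as in (A.1). For a word $u$, let $\mu(F,u)$ be the normalized spherical area of $\{z:u_F(z)\in D_F\}$. The set of all such pairs $(F,z)$ is open, so $\mu(F,u)$ is lower semicontinuous in $F$. By (A.1),

$$\mu(F,uv)\ge\mu(F,u). \tag{A.6}$$

**Lemma A.4**

Suppose all members of $\mathcal K$ are $\Lambda$-solvable. For every word $u$ and all $\epsilon,\delta>0$, there is an $\epsilon$-sparse word $v$ over $\Lambda_0$ such that $\mu(F,uv)>1-\delta$ for all $F\in\mathcal K$.

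**Proof**

Fix $\epsilon$. Call a compact set $\mathcal C\subset\mathcal K$ *good* if the conclusion holds on $\mathcal C$ for every $u$ and $\delta$. Compact subsets of good sets are good. We need two further properties.

(a) *If one $\epsilon$-sparse word $w$ over $\Lambda_0$ is tame for all $F\in\mathcal C$, then $\mathcal C$ is good.*

The rational map $u_F$ is nonconstant, so preimages of null sets under it are null. By Lemma A.1(i), $\mu(F,uw^n)\to1$ for each $F\in\mathcal C$. The open sets $\{F:\mu(F,uw^n)>1-\delta\}$ increase with $n$ and cover $\mathcal C$. One of them contains $\mathcal C$.

(b) *If $\mathcal C_0$ is good, $\mathcal C$ is compact, and every compact subset of $\mathcal C\setminus\mathcal C_0$ is good, then $\mathcal C$ is good.*

Given $u$ and $\delta$, choose $v_0$ for $\mathcal C_0$. The set $\{F\in\mathcal C:\mu(F,uv_0)\le1-\delta\}$ is compact and disjoint from $\mathcal C_0$. Choose $v_1$ for this set and the initial word $uv_0$. By (A.6), $v_0v_1$ serves all of $\mathcal C$.

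In particular, finite unions of good sets are good. Let $\mathcal O$ be the set of points with a good neighborhood in $\mathcal K$. It is open in $\mathcal K$, and all its compact subsets are good. It remains to show that $\mathcal Z=\mathcal K\setminus\mathcal O$ is empty.

By Lemma A.3, Lemma A.1(ii) and (a), $\mathcal K$ is a countable union of good sets $\mathcal C_j$. If $\mathcal Z\ne\emptyset$, Baire's theorem gives a point $F\in\mathcal Z$, a compact neighborhood $\mathcal B$ of $F$ in $\mathcal K$, and an index $j$ with $\mathcal B\cap\mathcal Z\subset\mathcal C_j$. Then $\mathcal B\setminus\mathcal C_j\subset\mathcal O$, so $\mathcal B$ is good by (b). Hence $F\in\mathcal O$, a contradiction. ∎

**Proof of Theorem 3.1**

By Lemmas A.3 and A.1(i), $F\in\mathcal P$ is $\Lambda$-solvable exactly when some word over $\Lambda_0$ without the letter $T$ is tame for $F$. By Lemma A.1(ii), these polynomials form the union of an increasing sequence of compact sets $\mathcal K_k$. Fix a radius as in (A.1) for each $\mathcal K_k$, and let $\mu_k$ be the corresponding function $\mu$.

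Using Lemma A.4, choose successively $(1/k)$-sparse words $v_k$ over $\Lambda_0$ such that

$$\mu_k(F,v_1\cdots v_k)>1-1/k\quad\text{for all }F\in\mathcal K_k. \tag{A.7}$$

Appending $T$ if necessary, we may assume each $v_k$ is nonempty. Let $\varphi_0,\varphi_1,\dots$ be the letters of $v_1v_2\cdots$.

For each $k$, the number of letters $R_h$ among the first $n$ is at most $n/k$ plus the length of $v_1\cdots v_{k-1}$. This proves (i).

A $\Lambda$-solvable $F$ belongs to $\mathcal K_k$ for all large $k$. By (A.7), almost every orbit tends to a zero. The set of such starting points is open, since it consists of the points whose orbits enter $D_F$. These orbits never pass through $\infty$, which all letters fix. This proves (ii).

Inside $D_F$ no step increases the error $e_n$. Near a simple zero, each step $T$ gives $e_{n+1}\le Ce_n^p$. Lemma 2.1 yields (iii). ∎

**Proof of computability in Corollary 3.2**

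The letters do not depend on the leading coefficient. We may therefore take for $\mathcal K_k$ the monic members of $\mathcal P$ of degree at most $k$ whose distinct zeros have modulus at most $k$ and mutual distances at least $1/k$. Rational $\rho$ and $\theta$ satisfying (A.1) can be found by search, using Tarski's decision procedure for the real field.

If (A.7) holds, then openness and compactness provide a finite certificate of it. The certificate is a cover of $\mathcal K_k$ by finitely many closed rational boxes, together with a finite union of closed rational squares for each box. That union has spherical area greater than $1-1/k$, and it is mapped into $D_F$ for every $F\in\mathcal K_k$ in the box.

The covering and the inclusions are decidable by Tarski's procedure. The strict area inequalities can be confirmed numerically. A parallel search through all sparse words and all certificates therefore finds a suitable $v_k$. ∎

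**Proof of Theorem 4.1**

*The iteration.* Let $\mathfrak F_k$ consist of the entire operators with $\|F(x)\|\le k\omega(\|x\|)$ which have a zero $\alpha$ with $\|\alpha\|\le k$ and $|\det F'(\alpha)|\ge1/k$. By Montel's theorem these sets are compact for locally uniform convergence. They increase to $\mathfrak F(\omega)$.

Choose $M_k\ge1$ bounding $\|F'(x)\|$ and $\|F''(x)\|$ for $F\in\mathfrak F_k$ and $\|x\|\le k+1$. Put $\lambda_k=60NM_k$. Choose integers $L_k\ge k$ with $2^{L_k}>\lambda_{k+1}$, and let $n_1=0$ and $n_{k+1}=n_k+L_k+1$. The times $n_k$ have density zero. Let $\{a_k\}$ be dense in $\mathbb C^N$.

At a time $n$ which is not one of the $n_k$, take the *ordinary step*

$$x\mapsto x-(1-\eta_n)V(x),\qquad\eta_n=4^{-2^n}.$$

At time $n_k$, take the *test step*

$$x\mapsto a_k+\frac{x-a_k}{S(x)^2},\qquad S=\prod_u(1+u^{m_k}).$$

Here $u$ runs over the coordinates of $x/k$ and the functions $\lambda_k(F'(x)^{-1})_{ij}V_l(x)$, $1\le i,j,l\le N$. The positive integers $m_k$ are chosen below. Functions of the second kind vanish at a simple zero. So each $u$ is either nonconstant or identically zero. Hence $S\not\equiv0$, and the sets $\{|u|=1\}$ are null.

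*Null sets.* We use a step only where $\det F'\ne0$ and, for a test step, $S\ne0$. This domain is the complement of a proper analytic set. We claim that the Jacobian determinant of the step does not vanish identically.

An ordinary step has derivative $\eta_nI$ at a simple zero. The determinant for a test step is

$$S^{-2N-1}\big(S-2(x-a_k)\cdot\nabla S\big).$$

If it vanished identically, then for generic $v$ the nonzero meromorphic function $f(t)=S(a_k+tv)$ would satisfy $2tf'=f$. Its order at $t=0$ would be $1/2$, which is impossible.

Thus preimages of null sets under each step are null. For every $F\in\mathfrak F(\omega)$ and any choice of the $m_k$, almost every orbit is defined forever and avoids any given null set.

*Choice of $m_k$.* Suppose $m_1,\dots,m_{k-1}$ have been chosen. For $0<t<1$, let $O_t$ be the set of $(F,x_0)\in\mathfrak F_k\times\mathbb C^N$ for which $x=x_{n_k}$ is defined and

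$$\det F'(x)\ne0,\quad\|x\|<1/t,\quad\|V(x)\|>t,\quad\big||u(x)|-1\big|>t\ \text{ for all }u.$$

These sets are open. For each $F$, the standard Gaussian measure of the section of $O_t$ increases to 1 as $t\downarrow0$. That measure is lower semicontinuous in $F$. By compactness, for some $t$ it exceeds $1-2^{-k}$ for all $F\in\mathfrak F_k$.

Say that *test $k$ is passed* if $|u(x_{n_k})|<1$ for all $u$. On $O_t$, as $m_k\to\infty$, we have $S\to1$ uniformly where the test is passed, and $S\to\infty$ uniformly elsewhere. Choose $m_k$ so large that on $O_t$

$$\begin{aligned}\|x_{n_k+1}-x_{n_k}\|&\le\|V(x_{n_k})\|&&\text{if test $k$ is passed},\\ \|x_{n_k+1}-a_k\|&\le1/k&&\text{otherwise}.\end{aligned}\tag{A.8}$$

Fix $F\in\mathfrak F_{k_0}$. By the Borel–Cantelli lemma, almost every orbit satisfies (A.8) for all $k$ from some $k_1\ge k_0$ on. We consider such an orbit.

*Local estimates.* For $j\ge k_0$, call $x$ *$j$-close* to a simple zero $\alpha$ if

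$$\|\alpha\|\le j+\tfrac12\quad\text{and}\quad bM_je\le\tfrac1{10},\qquad\text{where }b=\|F'(\alpha)^{-1}\|,\ e=\|x-\alpha\|.$$

Since $bM_j\ge1$, this implies $e\le1/10$. The Neumann series and Taylor's formula give

$$\|F'(x)^{-1}\|\le\tfrac{10}9b,\qquad\|x-V(x)-\alpha\|\le bM_je^2,\qquad\|V(x)\|\le2e.$$

An ordinary step from $x$ therefore produces an error

$$e'\le\eta_ne+bM_je^2\le e/2. \tag{A.9}$$

We draw two conclusions for $k\ge k_1$.

(a) *If $x_{n_k+1}$ is $j$-close to $\alpha$, where $k_0\le j\le k$, then test $k+1$ is passed and $x_{n_{k+1}+1}$ is $(k+1)$-close to $\alpha$.*

By (A.9), at $x=x_{n_{k+1}}$ we have $be\le2^{-L_k}/10$. Hence $\|x\|<k+1$ and $\|F'(x)^{-1}\|\,\|V(x)\|<1/\lambda_{k+1}$, so the test is passed. By (A.8) the next error is at most $3e$, and $3bM_{k+1}e\le1/10$.

(b) *If test $k$ is passed, then $x_{n_k+1}$ is $k$-close to a simple zero.*

At $x=x_{n_k}$, put $\beta=\|F'(x)^{-1}\|$ and $\nu=\|V(x)\|$. Then $\|x\|<k$ and $\beta M_k\nu\le NM_k/\lambda_k=1/60$. Since $\beta M_k\ge1$, we have $\nu\le1/60$. Thus $\|F''\|\le M_k$ on the ball of radius $2\nu$ about $x$.

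Under this bound and the condition $\beta M_k\nu\le1/2$, the Kantorovich theorem gives a zero $\alpha$ in that ball; see Ortega and Rheinboldt [70, 12.6.2]. The Neumann series shows that $\alpha$ is simple, with $b\le2\beta$. By (A.8),

$$bM_k\|x_{n_k+1}-\alpha\|\le6\beta M_k\nu\le1/10.$$

*Convergence.* Suppose no test with $k\ge k_1$ is passed. By (A.8), the points $x_{n_k+1}$, $k\ge k_1$, are then dense in $\mathbb C^N$. One of them is $k_0$-close to the zero in the definition of $\mathfrak F_{k_0}$, which contradicts (a).

So some such test is passed. By (b) and repeated use of (a), the orbit from then on stays close to one simple zero $\alpha$. Each ordinary step at least halves the error, and each test step at most triples it. Hence $x_n\to\alpha$. For large $n$, (A.9) holds with a fixed $j$, and Lemma 2.1 gives order at least two. ∎
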